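\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Width Replaces Precision: Ternary Training\\
       Tracks Full-Precision Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ternary networks are trained by passing gradients through a quantizer whose
true derivative is zero, yet large ones are reported to match full-precision
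networks of the same size. We prove that the two training processes coincide
as the width $n$ grows. In the feature-learning scaling, deterministic
straight-through training tracks full-precision training whose hidden
learning rate is multiplied by an explicit constant. This holds for any fixed
depth and number of updates, for SGD and Adam, for batches of any polynomial
size, and for architectures that include transformers. Hidden features agree
to within $n^{-1/4+o(1)}$ and outputs to within $n^{-1/2+o(1)}$. Both exponents
are sharp. To the same accuracy, SGD with the signed-zero backward rule
amounts to halving the hidden learning rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantization-aware training (QAT) evaluates gradients at quantized weights
and applies them to latent real weights. This is the straight-through
estimator (STE) \cite{bengio,binaryconnect}. Language models trained this way
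with weights in $\{-1,0,+1\}$ are reported to close the gap to full precision
as they grow \cite{bitnet}. Uhlmann \cite{uhlmann} argues that such models may
be the best use of a fixed memory budget, provided that they can be trained.
He identifies the obstacle as the dead zone, in which latent updates do not
change the forward pass, and proposes a signed-zero backward rule to remove it.

The underlying question is whether deterministic ternary training can learn
what full-precision training learns, with no additional parameters. We prove
that in wide networks it does, step by step and feature by feature, and we
determine the exponents at which the difference vanishes. The data are
arbitrary, and no convexity or other landscape condition is assumed.

\subsection{Motivation: why the dead zone need not matter}
\label{sec:motivation}

In the maximal-update parametrization \cite{yanghu}, an $n\times n$ hidden
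matrix starts with entries of order $n^{-1/2}$. Its updates have entries of
order $n^{-1}$, but they are coherent and change the features by order one.
The quantization step has the scale of the initial entries. Thus only a
fraction of about $n^{-1/2}$ of the weights change state.

These few weights are enough. The initial distance from a latent weight to a
threshold is random, so its chance of crossing is proportional to its update.
Each row has about $\sqrt n$ crossings of size $n^{-1/2}$. Their sum should
reproduce the intended update, up to a constant gain and an error of order
$n^{-1/4}$.

The difficulty is that the randomness is drawn once. Every gradient after the
first depends on the same distances that are supposed to randomize it, and
the dependence is discontinuous. Most of our proof is devoted to this feedback.

\subsection{Related work}\label{sec:related}

General convergence bounds for STE have an error floor set by the
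quantization step \cite{li2017}. Sharper results treat two-layer networks with
Gaussian inputs \cite{yin,jeong}, stability of two-layer networks with binary
activations \cite{ying}, a high-dimensional linear model \cite{ichikawa}, or
an assumed local shape of the loss \cite{limacui}. Kim and Lee \cite{kimlee}
study mean-field equations obtained by smoothing the quantizer.

Closest in aim are the kernel-regime analyses of Zhang, Yin and Wang
\cite{zhang} and of Daliri, Song and Yang \cite{daliri}. The latter compares
two-layer 1-bit and full-precision networks, and makes their outputs close by
choosing a small output multiplier. Here the networks are deep, their features
move by order one, and the gap vanishes through width alone. We know of no
earlier theorem that equates hard-quantized and full-precision feature learning.

Our description of a training run adapts the Tensor Programs of Yang and
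coauthors \cite{yanghu,golikov,littwin}. Those programs access an initial
matrix through its products with vectors, so they do not express entrywise
quantization of the matrix plus its update. That a random offset linearizes a
quantizer is the classical principle of dither \cite{gray}, and STE has been
derived from injected noise in \cite{shekhovtsov}. We also borrow the
leave-one-out method \cite{maloo}, a description-length argument from adaptive
data analysis \cite{dwork}, and Maurer's contraction inequality \cite{maurer}.

Section~\ref{sec:model} defines the two training processes.
Section~\ref{sec:results} states the results, whose full proofs are in the
appendices. Section~\ref{sec:discussion} considers memory budgets and open
questions.

\paragraph{Scope of analysis.}
The hidden matrices are quantized with fixed thresholds. Activations and the
$O(n)$ input, output and bias parameters are real. As in
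\cite{yanghu,littwin}, the training horizon is fixed while the width grows,
and our constants depend on that horizon.

\section{Quantized Training vs.\ Its Full-Precision Twin}\label{sec:model}

\subsection{The quantizer and its gain}

Fix thresholds $\theta_1<\dots<\theta_K$. A {\em quantizer} is a step function
\begin{equation}
   Q(w) ~=~ J_0+\sum_{k=1}^K J_k\,\one[w>\theta_k].
\end{equation}
If the latent weights are initialized with density $p$, the {\em gain} of $Q$ is
\begin{equation}\label{eq:gain}
   \boxed{~\kappa ~=~ \sum_{k=1}^K J_k\,p(\theta_k).~}
\end{equation}
Balanced ternary is $Q(w)=c\,(\one[w>\Delta]-\one[w\le-\Delta])$, for which
$\kappa=2c\,p(\Delta)$ when $p$ is symmetric. Table~\ref{tab:gain} gives examples.

\begin{table}[h]
\centering
\caption{Gains for unit-variance priors, with $Q$ scaled to unit variance.}
\label{tab:gain}
\begin{tabular}{llc}
\toprule
Quantizer & Prior & $\kappa$\\
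\midrule
Binary & Gaussian & $0.798$\\
Ternary, $\Delta=1$ & Gaussian & $0.859$\\
Ternary, $\Delta=1$ & Laplace & $0.697$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Straight-through training and its twin}\label{sec:ste}

The basic example is the network
\begin{equation}\label{eq:mlp}
   z^1=V\xi,\qquad h^l=\phi(z^l),\qquad z^{l+1}=M^lh^l,\qquad
   f=\tfrac1n\,\omega^\top h^L,
\end{equation}
with $M^l\in\R^{n\times n}$ and an input $\xi$ of fixed dimension. For a loss
$\mathcal L$, the backward vectors $g^l=n\nabla_{z^l}\mathcal L$ satisfy
\begin{equation}
   g^L=\mathcal L'(f)\,\omega\odot\phi'(z^L),\qquad
   g^l=\phi'(z^l)\odot(M^l)^\top g^{l+1}.
\end{equation}
The scaled gradient $b=n\nabla_{M^l}\mathcal L$ is the batch average of
$g^{l+1}(h^l)^\top$.

Each hidden layer has a latent matrix $W+a_t/\sqrt n$, where $W$ is the
initialization. The {\em quantized run} uses
\begin{equation}\label{eq:qat}
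   M_t~=~\frac1{\sqrt n}\,Q\Big(W+\frac{a_t}{\sqrt n}\Big),\qquad
   a_t=\Psi_t(b_0,\dots,b_{t-1}),\qquad a_0=0,
\end{equation}
in its forward and backward passes. The optimizer $\Psi_t$ acts entrywise.
For SGD it is $-\sum_{s<t}\eta_sb_s$. The parameters $V$ and $\omega$ are also
updated entrywise from $n$ times their gradients. This is ordinary STE in the
maximal-update scaling.

The {\em twin} uses the same data, optimizer and initial network, with the
real matrices
\begin{equation}\label{eq:twin}
   \bar M_t~=~\frac{Q(W)}{\sqrt n}+\kappa\,\frac{\bar a_t}{n},\qquad
   \bar a_t=\Psi_t(\bar b_0,\dots,\bar b_{t-1}).
\end{equation}
Here $\bar b_s$ are the twin's own exact scaled gradients. The twin is thus
full-precision training with the hidden learning rate multiplied by $\kappa$.
A bar always denotes a quantity of the twin.

\subsection{Training runs as circuits}\label{sec:circuits}

Call $\varphi:\R^m\to\R$ {\em tame} if
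$|\varphi(x)-\varphi(y)|\le C(1+|x|+|y|)^C|x-y|$ for some $C$. Call it
{\em smooth} if it is differentiable and its partial derivatives are tame.

\begin{definition}[Circuit]\label{def:circuit}
A circuit computes vectors in $\R^n$, called {\em nodes}, from input vectors.
A {\em gradient matrix} is a sum $b=\sum_\mu c_\mu g^\mu(h^\mu)^\top$ with
earlier nodes $g^\mu,h^\mu$ and deterministic coefficients $c_\mu$. A
{\em kernel} is an entrywise function $a=\Psi(b^1,\dots,b^m)$ of gradient
matrices. New nodes are produced by four kinds of gate:
\begin{itemize}
\item[(G1)] $y=\varphi(x^1,\dots,x^m)$, coordinatewise;
\item[(G2)] $y=\sum_\mu c_\mu x^\mu$;
\item[(G3)] $y=ax/n$, for a kernel $a$;
\item[(G4)] $y=Q(W+a/\sqrt n)\,x/\sqrt n$, for an initial matrix $W$ and a
   kernel $a$, or the same with the matrix transposed.
\end{itemize}
Different gates may use different quantizers from a fixed finite list. The
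twin replaces (G4) by $Q(W)x/\sqrt n+\kappa\,ax/n$, transposed where
appropriate. A circuit is smooth if all its functions $\varphi,\Psi$ are smooth.
\end{definition}

Scalars are represented by constant vectors. The average over the neurons is
(G3) with the all-ones kernel, and the average over a batch is (G2). Hence a
fixed number of steps of \eqref{eq:mlp}--\eqref{eq:qat}, followed by
evaluation on test inputs, is a circuit of bounded depth.

The same gates express residual connections, tied weights, and rectangular
layers made of $n\times n$ blocks. They express normalization with a positive
regularizer, and softmax attention with scores scaled by $1/n$. Thus
transformers with fixed context length, vocabulary and number of heads are
included.

The circuit is smooth for $\tanh$, GELU and SiLU activations, for squared and
cross-entropy losses, and for SGD with momentum. It is also smooth for Adam.
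Indeed, an Adam step is $m(b)/(|b|+\epsilon)$ with $m$ linear, $\epsilon>0$ and
$|\cdot|$ a weighted Euclidean norm of the gradient history. Its gradient is
tame because $m(b)\nabla|b|$ is Lipschitz. Squared ReLU gives a tame circuit.

\section{Analytical Results}\label{sec:results}

Following \cite{eky}, write $X\prec Y$ if for all $\varepsilon,D>0$ we have
$\Pr(X>n^\varepsilon Y)\le n^{-D}$ for large $n$. For a family of variables the
bound is uniform, so it holds simultaneously for polynomially many of them.

\begin{assumption}[Latent prior]\label{ass:prior}
The entries of the initial matrices are independent with a bounded density
$p$, which is Lipschitz near each threshold. Each of the $K+1$ intervals cut
out by the thresholds has positive probability, and $\E\,Q(w)=0$.
\end{assumption}

\begin{assumption}[Inputs]\label{ass:inputs}
The input vectors are jointly independent of the initial matrices and satisfy
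$\|x\|_\infty\prec1$.
\end{assumption}

\begin{assumption}[Bounded depth, polynomial size]\label{ass:size}
The circuit has $n^{O(1)}$ nodes. Its depth (counting dependence through
kernels), its numbers of initial matrices and kernels, and all sums
$\sum_\mu|c_\mu|$ are bounded independently of $n$. Its functions
$\varphi,\Psi$ come from a fixed finite list of tame functions.
\end{assumption}

These assumptions allow arbitrary bounded data. A batch may contain far more
examples than the network has weights.

\subsection{Tracking: features and outputs}

\begin{theorem}[Quantized training tracks its twin]\label{thm:main}
Under Assumptions~\ref{ass:prior}--\ref{ass:size}, all nodes $x$ satisfy
\begin{equation}\label{eq:strong}
   \boxed{~\frac{\|x-\bar x\|_2}{\sqrt n}~\prec~n^{-1/4}.~}
\end{equation}
If the circuit is smooth, they also satisfy
\begin{equation}\label{eq:weak}
   \boxed{~\Big|\frac1n\sum_{i=1}^n(x_i-\bar x_i)\Big|~\prec~n^{-1/2}.~}
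\end{equation}
\end{theorem}

The first bound applies to every activation and backward vector at every
step. The second applies to every scalar, including logits, losses and
normalized inner products of features. In terms of the parameter count
$N\asymp n^2$, the loss gap is at most $N^{-1/4+o(1)}$.

\begin{proof}[Outline (full proof in Appendices~\ref{app:near}--\ref{app:main})]
The run learns only boundedly many bits about each latent weight. It therefore
cannot steer many weights close to a threshold. This makes the discontinuous
quantizer Lipschitz along the run, up to a small additive error, and leads to
\eqref{eq:strong}.

For \eqref{eq:weak} we reveal the latent weights one binary digit at a time.
The first $\ell$ digits determine the features to accuracy $2^{-\ell/2}$. The
run thus has little freedom to correlate with the next digit, and a
contraction inequality bounds that digit's contribution by $n^{-1/2+o(1)}$.
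Only $\log_2n$ digits matter.
\end{proof}

\subsection{Both exponents are sharp}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $p$ be uniform on $[-\frac32,\frac32]$, and let $Q$ be ternary with
$c=1$ and $\Delta=\frac12$. Put $z=M\one$ and
$f=\frac1{2n}\sum_i\sigma_iz_i^2$, with independent uniform signs $\sigma_i$.
Train $M$ for one SGD step on the loss $-f$ with $\eta=1$. Then, in probability,
\begin{equation}
   \sqrt n\cdot\frac{\|z-\bar z\|_2^2}{n}\to\frac23\,\E|Z|,\qquad
   \sqrt n\,(f-\bar f)\to-\frac13\,\E|Z|^3,
\end{equation}
where $Z\sim\mathcal N(0,\frac23)$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. In this example $\bar f$ is an
average of $n$ independent terms and has standard deviation of order
$n^{-1/2}$. Ternary training changes the output by the same order as a change
of random seed.

\subsection{Many small steps}

When signals are clipped, the number of updates may grow with the width. A
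{\em clipped SGD run} keeps the displacements $a_t$, with $a_0=0$, and
boundedly many real parameter vectors $\omega_t$. Step $t$ evaluates a circuit
on $\omega_t$ and the data. Its only kernels are the $a_t$ and the all-ones
matrix, and it obeys the bounds of Assumption~\ref{ass:size} uniformly in $t$.
The updates are
\begin{equation}
   a_{t+1}=a_t-\eta_tb_t,\qquad \omega_{t+1}=\omega_t-\eta_ty_t,
\end{equation}
for a gradient matrix $b_t$ and a node $y_t$ of that circuit. {\em Clipped}
means that each $\varphi$ is bounded and globally Lipschitz, and that each
vector entering (G3), (G4) or a gradient matrix is the output of some $\varphi$.

\begin{theorem}[Polynomially many steps]\label{thm:steps}
Under Assumptions~\ref{ass:prior} and~\ref{ass:inputs}, consider a clipped SGD
run with $n^{O(1)}$ deterministic step sizes $\eta_t\ge0$ such that
$\sum_t\eta_t=O(1)$. Then \eqref{eq:strong} holds at all steps.
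\end{theorem}

The proof is in Appendix~\ref{app:steps}. Weights may oscillate across a
threshold any number of times during such a run.

\subsection{The signed-zero rule}

Signed-Zero Ternary (SZT) \cite{uhlmann} has the ternary forward map, but it
reverses the gradient of a latent weight that lies between $-\Delta$ and $0$.

\begin{corollary}[SZT halves the gain]\label{cor:szt}
Let $p$ be symmetric. In the setting of Theorem~\ref{thm:main}, train for a
fixed number of plain SGD steps using the SZT rule. Then the conclusions of
the theorem hold with $\kappa/2$ in place of $\kappa$ in \eqref{eq:twin}.
\end{corollary}

The proof is in Appendix~\ref{app:szt}. Thus SZT with hidden learning rate
$2\eta$ and ordinary STE with hidden learning rate $\eta$ have the same twin.
For smooth networks their outputs agree to within $n^{-1/2+o(1)}$.

\subsection{Generalization and the infinite-width limit}

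\begin{corollary}[Transfer of margin guarantees]\label{cor:margin}
In the smooth case of Theorem~\ref{thm:main}, let $(\xi,y)$ be an independent
test example with bounded $\xi$ and $y=\pm1$. For all $\varepsilon,D>0$ and
large $n$,
\begin{equation}
  \Pr\big(yf(\xi)\le0\big)~\le~
  \Pr\big(y\bar f(\xi)\le n^{-1/2+\varepsilon}\big)+n^{-D}.
\end{equation}
The probabilities are over both training and the test example.
\end{corollary}

\begin{proof}
Add the forward pass on $\xi$ to the circuit and apply \eqref{eq:weak}.
\end{proof}

\begin{corollary}[Same limit as Gaussian initialization]\label{cor:limit}
Train \eqref{eq:mlp} by SGD on a fixed finite sequence of batches, starting
from standard Gaussian $V$ and $\omega$. Suppose that $\phi$, $\mathcal L$ and
their derivatives of all orders are polynomially bounded. Let
Assumption~\ref{ass:prior} hold with $\E\,Q(w)^2=1$ and $\kappa>0$. Then the
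outputs of the following runs have the same deterministic limits in probability:
quantized training with hidden learning rate $\eta/\kappa$, and full-precision
training with hidden learning rate $\eta$ from $\mathcal N(0,1/n)$ entries.
\end{corollary}

\begin{proof}
Golikov and Yang \cite{golikov} prove the following for a fixed tensor program
with Gaussian initial vectors, whose nonlinearities have polynomially bounded
derivatives of all orders. Its scalars converge almost surely to the same
constants for all initial matrices with independent centered entries of
variance $1/n$ and $k$th absolute moments $O_k(n^{-k/2})$. Full-precision SGD
is such a program, and $Q(W)/\sqrt n$ is such a matrix. Now apply
\eqref{eq:weak}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Memory budget vs.\ weight precision}

At large width, two bits per hidden weight reproduce the predictions of
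full-precision training with no increase in the number of weights. The latent
variables are essential to this mechanism, although they are discarded after
training. Rounding the twin's final matrix to the nearest quantization levels
would return the initial matrix with high probability, and so erase all that
the hidden layer had learned.

Our results do not identify the best bit width for a given memory size. In
Proposition~\ref{prop:sharp} the quantization error and the finite-width
fluctuation have the same order, so that comparison depends on constants.

\subsection{Open questions}

The main open case is training that lasts long enough for a constant fraction
of the weights to change state, as may happen in large-scale pretraining. The
linearization used here does not apply in that regime. We also do not cover
latent weight decay, thresholds recomputed during training, quantized
activations, or the discontinuous derivative of plain ReLU.

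\section{Conclusion}

Over a fixed training horizon, the random initialization of a wide network
turns a deterministic quantizer into a linear gain. In particular:
\begin{itemize}
\item Straight-through training learns the features of full-precision training
   to within $n^{-1/4+o(1)}$ and its outputs to within $n^{-1/2+o(1)}$
   (Theorem~\ref{thm:main}).
\item Neither exponent can be improved (Proposition~\ref{prop:sharp}).
\item With clipping, the feature bound holds over polynomially many small
   steps (Theorem~\ref{thm:steps}).
\item The signed-zero rule acts as a change of learning rate
   (Corollary~\ref{cor:szt}).
\end{itemize}

\newpage\appendix

\section{Weights Near a Threshold}\label{app:near}

Constants $C$ do not depend on $n$. A {\em line} is a row or a column, and
$e=(i,j)$ denotes a matrix position. We write $\|\cdot\|_*$ for the nuclear
norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Each estimate is
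stated for one hidden matrix, and it holds equally with rows and columns
exchanged. Whenever we compare runs, they have the same inputs.

Let $F$ be the distribution function of $p$. Realize $W_e=F^{-1}(U_e)$ with
independent uniform variables $U_e$. The letter $U$ denotes all these
variables, for all hidden matrices. With $u_k(t)=F(\theta_k-t/\sqrt n)$, the
matrix $q(U,a)=Q(W+a/\sqrt n)$ has entries
\begin{equation}
   q(U,a)_e~=~J_0+\sum_kJ_k\,\one[U_e>u_k(a_e)].
\end{equation}
Put $d_e(a)=\min_k|U_e-u_k(a_e)|$. Each $u_k$ is $C/\sqrt n$-Lipschitz, so
\begin{equation}\label{eq:flip}
   q(U,a)_e\ne q(U,a')_e\quad\Longrightarrow\quad
   d_e(a)\le C\,|a_e-a'_e|/\sqrt n.
\end{equation}

\begin{lemma}[Few weights are near a threshold]\label{lem:near}
Let $a$ be a kernel of the run on $U$. Simultaneously for all $\delta\ge1/n$,
every line has $\prec n\delta$ positions with $d_e(a)\le\delta$.
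\end{lemma}

\begin{proof}
Fix a set $S$ of $m$ positions, and condition on everything except
$(U_e)_{e\in S}$. The circuit reads $U_e$ only through its comparisons with
$u_k(\tilde a_e)$, where $\tilde a$ ranges over the kernels. There are at most
$C_0$ such comparisons for each $e$.

Guess their answers for all $e\in S$, and evaluate the circuit using the
guess. Each of the at most $2^{C_0m}$ guesses produces a matrix $a$ that does
not depend on $(U_e)_{e\in S}$. The correct guess produces the true kernel.
Therefore
\begin{equation}\label{eq:guess}
   \Pr\big(d_e(a)\le\delta\text{ for all }e\in S\big)~\le~
   2^{C_0m}(2K\delta)^m~=~(C\delta)^m.
\end{equation}
A given line has $m$ such positions with probability at most
$\binom nm(C\delta)^m\le(3Cn\delta/m)^m$. Take
$m=\lceil n^{1+\varepsilon}\delta\rceil$, and apply a union bound over the
lines and the $O(\log n)$ relevant values $\delta=2^j/n$.
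\end{proof}

\begin{lemma}[Approximate Lipschitz property]\label{lem:lip}
Let $a$ be a kernel of the run on $U$. Simultaneously for all matrices $a'$
and vectors $r\ge0$ with $|a_{ij}-a'_{ij}|\le r_i+r_j$, and all $v$ with
$\|v\|_\infty\le1$,
\begin{equation}
   \big\|\big(q(U,a)-q(U,a')\big)v\big\|_2~\prec~\sqrt n\,(1+\|r\|_2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_i$ be the least number $2^j/n$, $j\ge0$, that is at least
$\min(1,2Cr_i/\sqrt n)$, with $C$ from \eqref{eq:flip}. The two matrices can
differ at $(i,j)$ only if $d_{ij}(a)\le\max(\delta_i,\delta_j)$.

Let $A_\delta$ be the indicator matrix of $d_e(a)\le\delta$, and let
$I_\delta=\{i:\delta_i=\delta\}$. The vector to be estimated is bounded
coordinatewise by
\begin{equation}
   C\sum_\delta\big(\one_{I_\delta}\odot A_\delta\one
        +A_\delta\one_{I_\delta}\big).
\end{equation}
All line sums of $A_\delta$ are $\prec n\delta$ by Lemma~\ref{lem:near}, so
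$\|A_\delta\|_\op\prec n\delta$ by Schur's test. The term indexed by $\delta$
thus has norm $\prec n\delta\sqrt{|I_\delta|}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
   \sum_\delta n\delta\sqrt{|I_\delta|}~\le~
   Cn\sqrt{\log n}\,\Big(\sum_i\delta_i^2\Big)^{1/2}.
\end{equation}
Finally, $\delta_i\le1/n+4Cr_i/\sqrt n$.
\end{proof}

\section{Stability of a Quantized Run}\label{app:stab}

\subsection{A single gate}

\begin{lemma}\label{lem:gate}
Let $x$ range over the nodes on which a gate depends, with their values in the
run on $U$. Let $x'$ be any other random values for these nodes. Suppose that
$\|x\|_\infty,\|x'\|_\infty\prec1$ and $\|x-x'\|_2\prec\rho$, where $\rho\ge1$
is deterministic.
\begin{enumerate}
\item[(i)] The gate's gradient matrices and kernel have entries $\prec1$.
   Also $\|b\|_*\prec n$ and $\|b-b'\|_*\prec\sqrt n\,\rho$. There is a vector
   $r\ge0$ with $\|r\|_2\prec\rho$ such that $|b_{ij}-b'_{ij}|$ and
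   $|a_{ij}-a'_{ij}|$ are at most $r_i+r_j$.
\item[(ii)] For (G1)--(G3), $\|y\|_\infty\prec1$ and $\|y-y'\|_2\prec\rho$.
\item[(iii)] For (G4), each line of $q(U,a)-q(U,0)$ has $\prec\sqrt n$ nonzero
   entries, and $\|q(U,a)x-q(U,a')x'\|_2\prec\sqrt n\,\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use $gh^\top-g'h'^\top=(g-g')h^\top+g'(h-h')^\top$ and
$\|gh^\top\|_*=\|g\|_2\|h\|_2$. By tameness we may take
\begin{equation}
   r_i=\Lambda\sum_\mu|c_\mu|\big(|g_i^\mu-g_i'^\mu|+|h_i^\mu-h_i'^\mu|\big),
\end{equation}
summed over the gradient matrices of the kernel, with $\Lambda\prec1$.

(ii) Gates (G1) and (G2) are immediate. For (G3) we have
$\|a/n\|_\op\le\|a\|_{\max}\prec1$. Moreover, coordinate $i$ of $(a-a')x'/n$
is at most $\|x'\|_\infty(r_i+\|r\|_2/\sqrt n)$ in absolute value.

(iii) The count follows from \eqref{eq:flip} and Lemma~\ref{lem:near}. The
matrix $q(U,0)$ has independent, centered, bounded entries. Its operator norm
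is therefore at most $C\sqrt n$ with probability at least $1-2e^{-n}$
\cite[Thm.~4.4.5]{vershynin}. With Schur's test this gives
$\|q(U,a)\|_\op\prec\sqrt n$. Write the difference as
$q(U,a)(x-x')+(q(U,a)-q(U,a'))x'$ and apply Lemma~\ref{lem:lip}.
\end{proof}

\subsection{No coordinate is large}

\begin{lemma}\label{lem:deloc}
Every node of a circuit satisfies $\|x\|_\infty\prec1$.
\end{lemma}

\begin{proof}
Obtain $U^{(i)}$ by resampling row $i$ and column $i$ of every hidden matrix.
Let $x^{(i)}$ denote the nodes of the run on $U^{(i)}$, which has the same law
as the original run. We prove by induction on depth that
\begin{equation}
   \|x\|_\infty\prec1\qquad\text{and}\qquad\|x-x^{(i)}\|_2\prec1 .
\end{equation}
This holds for inputs, and Lemma~\ref{lem:gate}(ii) handles (G1)--(G3). For
(G4), write
\begin{equation}
   \sqrt n\,y=\big(q(U,a)-q(U,0)\big)x+q(U,0)(x-x^{(i)})+q(U,0)x^{(i)} .
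\end{equation}
Coordinate $i$ of each term is $\prec\sqrt n$. For the first term use
Lemma~\ref{lem:gate}(iii), and for the second use Cauchy--Schwarz. For the
third use Hoeffding's inequality, since row $i$ of $q(U,0)$ is centered and
independent of $x^{(i)}$. Thus $\|y\|_\infty\prec1$. By equality in law,
$\|y^{(i)}\|_\infty\prec1$ as well.

In particular $|y_i-y_i^{(i)}|\prec1$. For the other coordinates, compare both
vectors with $\tilde y=q(U,a^{(i)})x^{(i)}/\sqrt n$.
Lemma~\ref{lem:gate}(iii) gives $\|y-\tilde y\|_2\prec1$. For $j\ne i$, only
one entry of row $j$ was resampled, so
$|\tilde y_j-y_j^{(i)}|\le C|x_i^{(i)}|/\sqrt n$. Hence $\|y-y^{(i)}\|_2\prec1$.
\end{proof}

The twin is itself a circuit, in which every (G4) gate has kernel zero. The
lemma therefore applies to the twin too.

\subsection{Late digits have little influence}

The points $u_k(0)$ divide the unit interval into the {\em cells of level $0$}.
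Bisecting each cell of level $\ell$ gives the cells of level $\ell+1$. By
Assumption~\ref{ass:prior}, cells of level $\ell$ have lengths between
$2^{-\ell}/C$ and $2^{-\ell}$. A {\em level-$\ell$ copy} of $U$ is obtained by
resampling every $U_e$ independently and uniformly within its level-$\ell$
cell. It has the same law as $U$.

\begin{lemma}\label{lem:digits}
Let $\lambda=2^{-\ell}\ge1/n$, and let $x'$ denote the nodes of the run on a
level-$\ell$ copy $U'$. Then $\|x-x'\|_2\prec\sqrt{n\lambda}$, uniformly in $\ell$.
\end{lemma}

\begin{proof}
Use induction on depth. By Lemmas~\ref{lem:gate} and~\ref{lem:deloc}, only (G4)
needs an argument. Take a further copy $U''$. Any two of $U,U',U''$ have the
same joint law, so the induction hypothesis applies to each pair. Now
\begin{align}
   \sqrt n\,(y-y')~=~&\big[q(U,a)x-q(U,a'')x''\big]
        -\big[q(U',a')x'-q(U',a'')x''\big]\notag\\
        &+\big[q(U,a'')-q(U',a'')\big]x''.
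\end{align}
The first two terms have norm $\prec n\sqrt\lambda$ by Lemma~\ref{lem:gate}(iii).

For the third, condition on $U''$ and the inputs. The matrix in brackets has
independent, symmetric, bounded entries. An entry vanishes unless its cell
contains some $u_k(a''_e)$, which requires $|U''_e-u_k(a''_e)|\le\lambda$. By
Lemma~\ref{lem:near} for the run on $U''$, each row has $\prec n\lambda$ such
positions. Hoeffding's inequality shows that each coordinate of the third term
is $\prec\sqrt{n\lambda}$. Its norm is thus also $\prec n\sqrt\lambda$.
\end{proof}

\section{Linearization of the Quantizer}\label{app:lin}

This appendix bounds the error matrix
\begin{equation}
   R(a)~=~q(U,a)-q(U,0)-\kappa\,a/\sqrt n .
\end{equation}
For a fixed matrix $a$, define $q_\ell(U,a)_e$ by averaging $q(U,a)_e$ over the
level-$\ell$ cell of $U_e$. When $a$ is random, it is substituted after this
averaging. Call a random quantity {\em coarse} if it is a function of the
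inputs and the level-$0$ cells. Every quantity of the twin is coarse.

\subsection{A contraction bound}

\begin{lemma}\label{lem:contract}
Let $S$ be a fixed set of positions with at most $s$ in each line. Let
$(\xi_e)_{e\in S}$ be independent, centered and bounded by $C$. Let
$f_e:\R^m\to\R$ be fixed $\Lambda$-Lipschitz functions with $f_e(0)=0$. Then,
for fixed $m$,
\begin{equation}
   \sup_{\|B^1\|_*,\dots,\|B^m\|_*\le H}
   \Big|\sum_{e\in S}\xi_e\,f_e(B^1_e,\dots,B^m_e)\Big|~\prec~\Lambda H\sqrt s .
\end{equation}
\end{lemma}

\begin{proof}
The supremum is the norm of a sum of independent centered vectors in a space
of bounded functions. Apply symmetrization, the contraction principle and the
Kahane--Khintchine inequality \cite[Lemma~6.3, Thms.~4.4 and~4.7]{ledoux}.
They bound its $L^j$ norm by $C_j$ times the expectation of the same supremum
with uniform signs $\epsilon_e$ in place of $\xi_e$. Since $B=0$ is allowed,
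removing the absolute value costs a factor of at most $2$.

Maurer's inequality \cite[Cor.~4]{maurer} gives
\begin{equation}
   \E\sup_B\sum_{e\in S}\epsilon_ef_e(B_e)~\le~
   \sqrt2\,\Lambda\;\E\sup_B\sum_{e\in S}\sum_k\epsilon_{ek}B^k_e ,
\end{equation}
with independent signs $\epsilon_{ek}$. By duality the right side equals
$\sqrt2\,\Lambda mH\,\E\|\Xi\|_\op$, where $\Xi$ has independent signs on $S$
and zeros elsewhere. The matrix Rademacher bound \cite[Thm.~4.1.1]{tropp}
gives $\E\|\Xi\|_\op\le\sqrt{2s\log2n}$. Markov's inequality with large $j$
completes the proof.
\end{proof}

We apply this lemma to tame functions whose actual arguments are $\prec1$. To
do so, clip the arguments to $[-n^\varepsilon,n^\varepsilon]$. This changes
nothing outside an event of probability $n^{-D}$, and it makes the functions
globally Lipschitz at the cost of a factor $n^{C\varepsilon}$.

\subsection{The mean response}

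\begin{lemma}\label{lem:zero}
Let $a=\Psi(b^1,\dots,b^m)$, with $\Psi$ tame and any random matrices satisfying
$\|b^k\|_{\max}\prec1$ and $\|b^k\|_*\prec n$. Let $\|x\|_\infty\prec1$. Then
\begin{equation}
   y~=~\big(q_0(U,a)-q(U,0)-\kappa\,a/\sqrt n\big)\,x
\end{equation}
satisfies $\|y\|_1\prec n$ and $\|y\|_2\prec n^{3/4}$.
\end{lemma}

\begin{proof}
Suppose that $W_e$ lies in $(\theta_k,\theta_{k+1}]$, an interval of
probability $P_k$. Here $\theta_0=-\infty$ and $\theta_{K+1}=\infty$. Put
\begin{equation}
   \alpha_e=J_{k+1}\,p(\theta_{k+1})/P_k,\qquad \beta_e=J_k\,p(\theta_k)/P_k,
\end{equation}
with value zero at an infinite endpoint. Both $(\alpha_e)$ and $(\beta_e)$ are
bounded i.i.d.\ families with mean $\kappa$.

A small shift $t>0$ carries $W_e$ across $\theta_{k+1}$ with conditional
probability $p(\theta_{k+1})t/P_k+O(t^2)$. Negative shifts are similar. With
$a^\pm=\max(\pm a,0)$, the matrix defining $y$ therefore has entries
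\begin{equation}\label{eq:mean}
   n^{-1/2}\big[(\alpha_e-\kappa)a_e^+-(\beta_e-\kappa)a_e^-\big]+O(a_e^2/n).
\end{equation}
In particular $\|y\|_\infty\prec\sqrt n$.

Let $v$ be the vector of signs of $y$, so that $\|y\|_1=v^\top y$. The matrix
$B^0=vx^\top$ has nuclear norm $\prec n$. Apply Lemma~\ref{lem:contract} with
$s=n$, $\xi_e=\alpha_e-\kappa$ and $f_e=B^0_e\,\Psi(B^1_e,\dots,B^m_e)^+$.
That bound is uniform in the matrices, so they may depend on the $\xi_e$. It gives
\begin{equation}
   \Big|\sum_{i,j}(\alpha_{ij}-\kappa)\,v_ix_j\,a_{ij}^+\Big|~\prec~n^{3/2}.
\end{equation}
The same holds for $\beta$ and $a^-$. The remainders in \eqref{eq:mean}
contribute $\prec n$. Hence $\|y\|_1\prec n$, and
$\|y\|_2^2\le\|y\|_1\|y\|_\infty\prec n^{3/2}$.
\end{proof}

\subsection{The fluctuations}

\begin{proposition}\label{prop:vector}
If $a$ and $x$ in Lemma~\ref{lem:zero} are coarse, then
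$\|R(a)x\|_2\prec n^{3/4}$.
\end{proposition}

\begin{proof}
Condition on the inputs and the level-$0$ cells. The entries of
$q(U,a)-q_0(U,a)$ are independent, centered and bounded. Their variances are
at most $C|a_e|/\sqrt n$, by \eqref{eq:flip}. Bernstein's inequality shows that
each coordinate of the product with $x$ is $\prec n^{1/4}$. Add
Lemma~\ref{lem:zero}.
\end{proof}

The next proposition is the central estimate. In it, the kernel depends on the
very weights that are being quantized.

\begin{proposition}\label{prop:bilinear}
Let $a$ be a kernel of the quantized run. Let $v,x$ be coarse vectors with
$\|v\|_\infty,\|x\|_\infty\prec1$. Then $|v^\top R(a)x|\prec n$.
\end{proposition}

\begin{proof}
Choose $\ell_*$ with $1/n\le2^{-\ell_*}<2/n$. At the argument $(U,a)$, write
\begin{equation}
   q~=~q_0+\sum_{\ell<\ell_*}(q_{\ell+1}-q_\ell)+(q-q_{\ell_*}).
\end{equation}
Lemma~\ref{lem:zero} handles $q_0$, together with the two terms subtracted in
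$R(a)$. The last difference vanishes unless $d_e(a)\le2/n$, so by
Lemma~\ref{lem:near} it has $\prec n$ nonzero entries. There are $O(\log n)$
remaining differences, and it suffices to show that each contributes $\prec n$.

Fix $\ell$ and put $\lambda=2^{-\ell}$. Let $\epsilon_e=\pm1$ record which half
of its level-$\ell$ cell contains $U_e$. Then
\begin{equation}
   (q_{\ell+1}-q_\ell)(U,a)_e~=~\epsilon_e\,T_e(a_e),
\end{equation}
where $T_e$ is half the difference of the averages over the two halves. The
function $T_e$ depends only on the level-$\ell$ cell. It is bounded by $C$ and
is $C/(\lambda\sqrt n)$-Lipschitz. Also $T_e(t)=0$ unless the cell contains
some $u_k(t)$.

Take a level-$\ell$ copy $U'$, whose run has the kernel $a'=\Psi(b')$. Here
$b'$ stands for the tuple of gradient matrices. By Lemmas~\ref{lem:digits}
and~\ref{lem:gate}(i),
\begin{equation}\label{eq:copy}
   \|b^k-b'^k\|_*\prec n\sqrt\lambda,\qquad
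   |a_{ij}-a'_{ij}|\le r_i+r_j,\qquad \|r\|_2^2\prec n\lambda .
\end{equation}
Define
\begin{equation}
   S~=~\big\{e:\ \min_k|U'_e-u_k(a'_e)|\le2\lambda\big\}.
\end{equation}
By Lemma~\ref{lem:near}, each line contains $\prec n\lambda$ positions of $S$.

{\em Positions outside $S$.} Suppose that $e=(i,j)\notin S$ and
$T_e(a_e)\ne0$. Some $u_k(a_e)$ then lies in the common cell of $U_e$ and
$U'_e$. It follows that $d_e(a)\le\lambda$ and
$|u_k(a_e)-u_k(a'_e)|>\lambda$. So $r_i$ or $r_j$ exceeds $\lambda\sqrt n/C$.
By \eqref{eq:copy}, the number of indices with so large a value of $r$ is
$\prec1/\lambda$. Each corresponding line has $\prec n\lambda$ positions with
$d_e(a)\le\lambda$. The total contribution is therefore $\prec n$.

{\em Positions in $S$.} Condition on $U'$ and the inputs. This fixes $S$,
$T_e$ and $b'$. It also fixes $v$ and $x$, since they are coarse. The
$\epsilon_e$ remain independent uniform signs. By Hoeffding's inequality and
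$|S|\le n^2$,
\begin{equation}
   \Big|\sum_{e\in S}\epsilon_e\,v_ix_j\,T_e(a'_e)\Big|~\prec~n .
\end{equation}
It remains to bound $\sum_{e\in S}\epsilon_ef_e(b_e-b'_e)$, where
\begin{equation}
   f_e(B_e)~=~v_ix_j\,\big[T_e(\Psi(b'_e+B_e))-T_e(\Psi(b'_e))\big].
\end{equation}
Lemma~\ref{lem:contract} applies with $\Lambda\prec1/(\lambda\sqrt n)$,
$H\prec n\sqrt\lambda$ and $s\prec n\lambda$. Its bound is uniform in $B$, so it
covers $B=b-b'$. The result is
\begin{equation}
   \Lambda H\sqrt s~\prec~\frac1{\lambda\sqrt n}\cdot n\sqrt\lambda\cdot
   \sqrt{n\lambda}~=~n,
\end{equation}
as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Features}

We prove $\|x-\bar x\|_2\prec n^{1/4}$ by induction on depth. Both runs satisfy
Lemma~\ref{lem:deloc}, so Lemma~\ref{lem:gate}(ii) handles (G1)--(G3). For (G4),
\begin{equation}\label{eq:split}
   \sqrt n\,(y-\bar y)~=~\big[q(U,a)x-q(U,\bar a)\bar x\big]+R(\bar a)\bar x .
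\end{equation}
Both terms have norm $\prec n^{3/4}$, by Lemma~\ref{lem:gate}(iii) and
Proposition~\ref{prop:vector}. This proves \eqref{eq:strong}.

\subsection{Averages}

Write $\delta x=x-\bar x$. A {\em test circuit} is a circuit, on the given
inputs and $\one$, in which every (G4) gate has kernel zero. Its nodes are
coarse, and their coordinates are $\prec1$ by Lemma~\ref{lem:deloc}. We prove
the following by induction on the depth of $x$: for every test circuit,
uniformly over its nodes $v$,
\begin{equation}\label{eq:test}
   |\langle v,\delta x\rangle|~\prec~\sqrt n .
\end{equation}
The choice $v=\one$ gives \eqref{eq:weak}.

The claim is trivial for inputs. At each induction step we enlarge the test
circuit by adjoining the twin and the vectors displayed below. This adds
bounded depth, boundedly many kernels and polynomially many nodes. The new
functions are tame because the original circuit is smooth.

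{\em Gate (G1).} By Taylor's formula, $\langle v,\delta y\rangle$ differs from
\begin{equation}
   \sum_k\big\langle v\odot\partial_k\varphi(\bar x^1,\dots,\bar x^m),\,
   \delta x^k\big\rangle
\end{equation}
by at most $\Lambda\sum_k\|\delta x^k\|_2^2$, with $\Lambda\prec1$. This is
$\prec\sqrt n$ by \eqref{eq:strong}. The displayed terms are covered by the
induction hypothesis.

{\em Gate (G2).} Use linearity and $\sum_\mu|c_\mu|\le C$.

{\em Gate (G3).} We have
\begin{equation}
   \langle v,\delta y\rangle~=~\langle\bar a^\top v/n,\delta x\rangle
      +\tfrac1n\,v^\top\delta a\,\delta x+\tfrac1n\,v^\top\delta a\,\bar x .
\end{equation}
The induction hypothesis covers the first term. Let $r$ be as in
Lemma~\ref{lem:gate}(i), so that $\|r\|_2\prec n^{1/4}$. The second term is at
most $2\|v\|_\infty\|r\|_2\|\delta x\|_2\prec\sqrt n$. For the third, expand
\begin{equation}
   \delta a~=~\sum_k A^k\odot\sum_\mu c_\mu
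      \big(\delta g^\mu(\bar h^\mu)^\top+\bar g^\mu(\delta h^\mu)^\top\big)+Y,
   \qquad A^k=\partial_k\Psi(\bar b),
\end{equation}
where the inner sum is the one defining $b^k$. Up to a factor $\prec1$, the
sum $\sum_{i,j}|Y_{ij}|$ is at most
\begin{equation}
   \sum_{i,j}(r_i+r_j)^2+\sum_{k,\mu}|c_\mu|\,\|\delta g^\mu\|_1\|\delta h^\mu\|_1
   ~\prec~n^{3/2}.
\end{equation}
So $Y$ contributes $\prec\sqrt n$. The linear part contributes
\begin{equation}
   \sum_{k,\mu}c_\mu\Big(
    \big\langle v\odot\tfrac1nA^k(\bar h^\mu\odot\bar x),\,\delta g^\mu\big\rangle
   +\big\langle\bar x\odot\tfrac1n(A^k)^\top(\bar g^\mu\odot v),\,
      \delta h^\mu\big\rangle\Big),
\end{equation}
which is covered by the induction hypothesis.

{\em Gate (G4).} Here
\begin{align}
   \langle v,\delta y\rangle~=~&\big\langle q(U,0)^\top v/\sqrt n,\,\delta x\big\rangle
      +\tfrac\kappa n\,v^\top(ax-\bar a\bar x)\notag\\
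      &+n^{-1/2}\,v^\top R(a)\bar x+n^{-1/2}\,v^\top R(a)\,\delta x .
      \label{eq:four}
\end{align}
The induction hypothesis covers the first term, and the argument for (G3)
covers the second. The third is $\prec\sqrt n$ by
Proposition~\ref{prop:bilinear}. For the fourth, note that
\begin{equation}
   R(a)^\top v=R(\bar a)^\top v+\big(q(U,a)-q(U,\bar a)\big)^\top v
      -\kappa\,\delta a^\top v/\sqrt n .
\end{equation}
These vectors have norm $\prec n^{3/4}$, by Proposition~\ref{prop:vector},
Lemma~\ref{lem:lip} and Lemma~\ref{lem:gate}(i), respectively. Since
$\|\delta x\|_2\prec n^{1/4}$, the fourth term of \eqref{eq:four} is
$\prec\sqrt n$. This proves \eqref{eq:test} and the theorem. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Here $\kappa=\frac23$. The rows evolve independently, so consider one row with
sign $\sigma$. Put
\begin{equation}
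   X=n^{-1/2}\sum_jQ(W_j),\qquad
   \zeta=n^{-1/2}\sum_j\big(Q(W_j)^2-\tfrac23\big).
\end{equation}
Both have bounded moments of every order, and $X$ converges to $Z$ in law and
in all absolute moments. Every entry of the row has displacement $a=\sigma X$.
The twin's new preactivation is $\bar z=(1+\kappa\sigma)X$.

The number of entries that are not already at the extreme value in the
direction of $a$ is
\begin{equation}
   m~=~\tfrac23n-\tfrac12\sqrt n\,\big(\zeta+\sgn(a)X\big).
\end{equation}
Condition on $\sigma$ and the initial ternary values. Since $|a|/\sqrt n\le1$,
each of these $m$ entries moves by one level, independently, with probability
$|X|/\sqrt n$. The binomial mean and variance show that $\delta=z-\bar z$
satisfies
\begin{equation}
   \E[\delta\mid\cdot\,]=-\frac{\sigma X\zeta+X|X|}{2\sqrt n},\qquad
   \E[\delta^2\mid\cdot\,]=\frac{2|X|}{3\sqrt n}
      +O\Big(\frac{(1+|X|+|\zeta|)^4}{n}\Big).
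\end{equation}
The binomial fourth moment gives $\E\delta^4=O(1/n)$. Chebyshev's inequality
for the average over the rows now gives the first limit.

The difference $f-\bar f$ is the average of $\sigma(\bar z\delta+\delta^2/2)$
over the rows. We have $\E[\sigma\delta^2]=O(1/n)$ and
\begin{equation}
   \E[\sigma\bar z\delta]~=~-\frac{\E[X^2\zeta]+\kappa\,\E|X|^3}{2\sqrt n}.
\end{equation}
Expanding the sums gives $\E[X^2\zeta]=O(n^{-1/2})$. Each row's term has second
moment $O(n^{-1/2})$, so the average has standard deviation $O(n^{-3/4})$. The
second limit follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:steps}}\label{app:steps}

Clipping gives $\|a_t\|_{\max},\|\bar a_t\|_{\max}\le C$ and
$\|\bar a_t\|_*\le Cn$. It also gives
$|a_t-\bar a_t|_{ij}\le r_{t,i}+r_{t,j}$ for the vector
\begin{equation}
   r_t~=~C\sum_{s<t}\eta_s\sum_\mu|c_\mu|
      \big(|g_s^\mu-\bar g_s^\mu|+|h_s^\mu-\bar h_s^\mu|\big),
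\end{equation}
summed over the hidden matrices. Let $D_t$ be $\|r_t\|_2$ plus the sum of
$\|\omega_t-\bar\omega_t\|_2$ over the parameter vectors. Then $D_0=0$.

Lemma~\ref{lem:near} is unavailable because the number of kernels is unbounded.
We count around the twin instead. Given the inputs and the level-$0$ cells,
$\bar a_t$ is fixed and the $U_e$ are independent with bounded densities. By
Chernoff's bound, the following holds with probability at least $1-n^{-D}$.
For all $t$ and all $\delta\ge n^{-3/4}$, every line has at most $Cn\delta$
positions with $d_e(\bar a_t)\le\delta$.

The case $t=0$, together with \eqref{eq:flip}, Schur's test and
$\|q(U,0)\|_\op\le C\sqrt n$, gives $\|q(U,a_t)\|_\op\le C\sqrt n$ for all $t$.
Now repeat the proof of Lemma~\ref{lem:lip} around $\bar a_t$, with smallest
scale $n^{-3/4}$. Equation~\eqref{eq:cs} gives, for $\|v\|_\infty\le C$,
\begin{equation}
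   \big\|\big(q(U,a_t)-q(U,\bar a_t)\big)v\big\|_2~\le~
   C\sqrt{\log n}\,\big(n^{3/4}+\sqrt n\,D_t\big).
\end{equation}
Proposition~\ref{prop:vector} applies with $\Psi$ the identity. With the same
high probability it gives $\|R(\bar a_t)\bar x\|_2\le n^{3/4+\varepsilon}$ at
every gate. By \eqref{eq:split}, each (G4) gate of step $t$ satisfies
\begin{equation}
   \|y-\bar y\|_2~\le~C\|x-\bar x\|_2
      +C\sqrt{\log n}\,\big(D_t+n^{1/4+\varepsilon}\big).
\end{equation}
The other gates multiply the error by at most $C$ and add at most $CD_t$. A
step has bounded depth, so all its nodes have error at most
$C\sqrt{\log n}\,(D_t+n^{1/4+\varepsilon})$. Consequently
\begin{equation}
   D_{t+1}~\le~D_t+C\eta_t\sqrt{\log n}\,\big(D_t+n^{1/4+\varepsilon}\big).
\end{equation}
Iterating gives $D_t\le n^{1/4+\varepsilon}\exp(C\sqrt{\log n})$. The
exponential factor is $n^{o(1)}$, and the theorem follows. \hfill$\square$

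\section{Proof of Corollary~\ref{cor:szt}}\label{app:szt}

We express the SZT run as a circuit. Consider one entry, with initial value
$w$ and ordinary SGD increments $s_\tau=-\eta_\tau b_\tau$. The SZT update adds
$-s_\tau/\sqrt n$ to the latent weight if it lies in $(-\Delta,0]$, and
$s_\tau/\sqrt n$ otherwise. After $t$ steps the decoded value is
$c\,(\one[w_t>\Delta]+\one[w_t>-\Delta]-1)$. Suppose for now that
\begin{equation}\label{eq:small}
   \sum_{\tau<t}|s_\tau|~<~\Delta\sqrt n/2 .
\end{equation}
Then no weight can visit both zero and a threshold. In particular
$\one[w_t>\Delta]=\one[w+a_t/\sqrt n>\Delta]$, where $a_t=\sum_{\tau<t}s_\tau$.

Near the other threshold, use the coordinate $X=\sqrt n\,(w+\Delta)$. A step
with increment $s$ acts by the map $G_s$, where $G_s(X)=X-s$ for $X>0$ and
$G_s(X)=X+s$ for $X\le0$. Thus $\one[w_t>-\Delta]=H(X)$, where
\begin{equation}
   H(X)~=~\one\big[G_{s_{t-1}}\circ\dots\circ G_{s_0}(X)>0\big].
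\end{equation}
For every $\beta$,
\begin{equation}
   \one[G_s(X)>\beta]=\one[X>\max(0,\beta+s)]+\one[X>\min(0,\beta-s)]-\one[X>0].
\end{equation}
Applying this identity $t$ times gives
$H(X)=\sum_{k=1}^{3^t}\epsilon_k\one[X>\beta_k]$. The signs $\epsilon_k$ are
fixed and sum to $1$, and each $\beta_k$ is a Lipschitz function of
$s_0,\dots,s_{t-1}$.

Each $G_s$ is odd away from zero, so $H(X)+H(-X)=1$ for all but finitely many
$X$. The compactly supported function $H(X)-\one[X>0]$ therefore has integral
zero. Equivalently,
\begin{equation}\label{eq:cancel}
   \sum_k\epsilon_k\beta_k~=~0 .
\end{equation}

Let $Q_\pm(w)=c\,(\one[w>\pm\Delta]-\Pr(w>\pm\Delta))$. These quantizers are
centered, each has gain $\kappa/2$, and their sum is $Q$. Under
\eqref{eq:small}, the decoded SZT matrix equals
\begin{equation}\label{eq:sztcircuit}
   Q_+\Big(W+\frac{a_t}{\sqrt n}\Big)
   +\sum_k\epsilon_k\,Q_-\Big(W-\frac{\beta_k}{\sqrt n}\Big).
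\end{equation}
Training with \eqref{eq:sztcircuit} is a circuit with boundedly many tame
kernels. By Lemma~\ref{lem:deloc}, its increments satisfy \eqref{eq:small} at
every entry with probability at least $1-n^{-D}$. On that event it agrees with
the SZT run, by induction on $t$. The convention at the thresholds is
immaterial, since \eqref{eq:guess} with $m=1$ and $\delta\to0$ shows that ties
have probability zero.

Let $R_\pm$ be the error matrices of $Q_\pm$. By \eqref{eq:cancel}, the matrix
\eqref{eq:sztcircuit} equals
\begin{equation}
   Q(W)+\frac\kappa2\,\frac{a_t}{\sqrt n}+R_+(a_t)+\sum_k\epsilon_kR_-(-\beta_k).
\end{equation}
The twin of this circuit is therefore \eqref{eq:twin} with gain $\kappa/2$,
and \eqref{eq:strong} follows from Theorem~\ref{thm:main}.

For \eqref{eq:weak}, treat a product with \eqref{eq:sztcircuit} as a single
gate in Appendix~\ref{app:main}. The nonsmooth kernels $\beta_k$ then occur
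only in the last two terms of \eqref{eq:four}. The bounds on those terms
require only tame kernels, so the induction is unchanged. \hfill$\square$

\end{document}
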